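# Efficient Learning of Stable Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a half-space that makes few mistakes on an arbitrary labeled sample. Ben-David and Simon proposed to compare an algorithm with solutions whose success rate survives small perturbations, and formalized this by demanding a margin at each correctly classified point. We drop the margin and demand only that the rate be stable. Suppose that a unit weight vector has error $\eta$, and that all vectors within distance $\mu$ of it have error at most $\beta$. We find, in time polynomial in the input size and in $1/\mu$, a half-space with error at most $\min\{\beta+\sqrt{\eta}/\mu,\ 3\beta+12\eta/\mu^2\}$. The bound is independent of the dimension and needs no assumption on the data. Its second part holds for every sum of non-negative quasi-convex functions, so flat minima of all such objectives can be approximated efficiently. Conversely, unless P=NP, the term $\eta/\mu^2$ is optimal up to a constant factor, even if the running time may depend arbitrarily on $\mu$.

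## 1 Introduction

Minimizing the number of mistakes of a linear perceptron on a non-separable sample is NP-hard, even approximately. Ben-David and Simon [1] suggested that an algorithm should only have to compete with *stable* solutions, whose quality is insensitive to small changes of the hyper-plane. Their formal criterion credits the competing hyper-plane with the points that it classifies with margin $\mu$. They met this criterion in polynomial time for every constant $\mu$, and proved it NP-hard for margins of order $1/\sqrt n$ in dimension $n$. Later work improved the running time and traded it against accuracy [2, 3], keeping the same benchmark.

A margin, however, is much more than stability. It asks that most points survive every perturbation, whereas stability asks that every perturbation spare most points. In high dimension the order of these quantifiers matters. On a large Gaussian sample almost all margins are of order $1/\sqrt n$, so the criterion of [1] is vacuous for constant $\mu$. Yet every homogeneous hyper-plane is stable there: moving its unit normal by $\mu$ changes its error by $O(\mu)$. Stability in this sense is now usually called *flatness*, and it is the objective of sharpness-aware training [4, 5]. The algorithmic guarantees that we know for it in non-convex problems, such as [6], are local.

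We show that stability alone gives a global guarantee. Let $\eta$ be the error of a unit vector $w$, and let $\beta$ be the largest error within distance $\mu$ of $w$.

> On every sample, one can efficiently find a half-space with error at most $\min\{\beta+\sqrt\eta/\mu,\ 3\beta+12\eta/\mu^2\}$. Once $\eta$ exceeds a constant multiple of $\mu^2$, it is NP-hard even to beat random guessing, although $\beta$ may be a small constant.

In particular, the best stable error can be approximated within the factor $3+12/\mu^2$. To our knowledge, no dimension-free factor was known.

The second bound uses only the fact that each example contributes a quasi-convex loss. It therefore also covers multi-class linear classifiers, maximum feasible subsystems of convex constraints, regression with truncated losses, and single neurons with monotone activations. It extends to perturbations in any $\ell_p$ norm with $p\ge2$, including the rounding of all weights ($p=\infty$). For a *single* quasi-convex function, normalized gradient descent matches the stable optimum [7, 8]. Our theorem can be read as an extension of that fact to sums, which need not be quasi-convex.

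The closest earlier results that cope with margins of order $1/\sqrt n$ restrict the distribution of the points. They assume log-concavity or bounds on densities and tails [9, 10, 11, 12]. By iterating our algorithm we obtain the constant-factor guarantee of [10, 11] with no condition on moments or tails.

The main step is a rescaling of the individual examples, found by convex programming. It bounds their second moment in every direction, and it supplies one random perturbation that moves all of them by the same order of magnitude. Stability then implies a margin relative to the standard deviation. This rescaling is an algorithmic change of density in the spirit of the Nikishin–Maurey theorem [13] and Forster's transform [14]. Its optimality condition is that of log-optimal portfolios [15], and a related logarithmic program combines gradients in [16]. Bounding the influence of outliers by second moments is an idea of [9].

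We leave two questions open. If the error is compared with $\beta$ alone, we only locate the best approximation ratio between $\Omega(1/\mu)$ and $O(1/\mu^2)$. Also, our hardness results concern algorithms that output a half-space.

## 2 Definitions and Notation

Norms are Euclidean unless marked otherwise. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We deal with two problems.

**Best Separating Homogeneous Hyper-plane (BSHH)** The input is a list $S=((s_1,y_1),\ldots,(s_m,y_m))$, with $s_i\in\Re^n\setminus\{0\}$ and $y_i\in\{+1,-1\}$. The goal is to minimize
$$\mathrm{err}(w)=\frac{|\{i:\ y_i\langle w,s_i\rangle\le0\}|}{m}.$$
A threshold is accommodated by adding a constant coordinate.

**Minimum Quasi-convex Sum (MQS)** The input consists of functions $f_1,\ldots,f_m:\Re^n\to[0,\infty)$ with convex sublevel sets. The goal is to minimize $F=\sum_i f_i$. The functions are given by an oracle. For a point $v$ it returns $f_i(v)$ and, if $f_i(v)>0$, a vector $g_i\ne0$ such that
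$$\langle g_i,v'-v\rangle<0\quad\Longrightarrow\quad f_i(v')\ge f_i(v).\tag{1}$$

Such a vector always exists, since $v$ can be separated from the convex set $\{f_i<f_i(v)\}$. BSHH is the special case in which $f_i$ is $1/m$ times the indicator of a mistake, and $g_i=y_is_i$. If $f_i$ indicates the violation of a convex constraint, $g_i$ comes from a separation oracle.

Running times are polynomial in the length of the input and of the oracle's answers. Square roots, eigenvectors and projections are computed to polynomially many bits. Our estimates have enough slack to absorb the resulting errors.

### 2.1 The measure of success: stable cost

**Definition 2.1** *For $\mu>0$, the $\mu$-stable cost of $w$ is*
$$F^\mu(w)=\sup_{\|u\|\le\mu}F(w+u).$$
*For BSHH we write $\mathrm{err}^\mu(w)$, and we normalize the competitor by $\|w\|=1$.*

A point with $y_i\langle w,s_i\rangle>\mu\|s_i\|$ is classified correctly by every such $w+u$. Hence $\mathrm{err}^\mu(w)$ is at most the fraction of points that lack this margin. It can be far smaller. For the sample $(e_i,y_i)$, $i\le n$, and $w=(y_1,\ldots,y_n)/\sqrt n$, every margin equals $1/\sqrt n$, while $\mathrm{err}^\mu(w)\le\mu^2$ for all $\mu$.

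## 3 Efficient algorithms that compete with stable solutions

Our random perturbations are analyzed through the following bound on sections of the cube.

**Theorem 3.1 [Ball, [17]]** *Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[-1,1]$, and let $\sum_j c_j^2=1$. Then the density of $\sum_j c_j\xi_j$ is at most $1/\sqrt2$.*

This density is also even and log-concave, hence non-increasing on $[0,\infty)$.

We begin with the rescaling. For a fixed $p\in[2,\infty]$, rational or infinite, let
$$\mathcal S_p=\{\rho\succeq0:\ \|(\rho_{11},\ldots,\rho_{nn})\|_{p/2}\le1\}.$$
This convex set contains $I/n$, and it contains $uu^T$ whenever $\|u\|_p\le1$. The set $\mathcal S_2$ consists of the positive semidefinite matrices of trace at most 1.

**Lemma 3.2** *Let $g_i\in\Re^n$ be non-zero vectors, with positive weights $a_i$ that sum to 1. In polynomial time one can find $\rho\in\mathcal S_p$ and positive multiples $x_i$ of the $g_i$ such that*
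$$x_i^T\rho x_i=1\ \text{ for all } i,\qquad \sum_i a_i\,x_i^T\rho'x_i\le\frac32\ \text{ for all }\rho'\in\mathcal S_p.\tag{2}$$

**Proof:** Let $a=\min_i a_i$. Find $\rho$ that maximizes the concave function
$$\Psi(\rho)=\sum_i a_i\ln(g_i^T\rho g_i)$$
over $\mathcal S_p$ to within $a/100$. The ellipsoid method does this in polynomial time. Indeed, mixing with $I/n$ at weight $a/1000$ costs at most $a/500$, so the search can be restricted to $\rho\succeq aI/(1000n)$, away from the singularities of $\Psi$. Put $x_i=g_i/\sqrt{g_i^T\rho g_i}$.

Suppose that the numbers $r_i=x_i^T\rho'x_i$ satisfy $\sum a_ir_i>3/2$ for some $\rho'\in\mathcal S_p$. Scale them down to numbers $r_i'$ with $\sum a_ir_i'=3/2$. Then $r_i'\le3/(2a)$, and so
$$\sum_i a_i(r_i'-1)^2=\sum_i a_ir_i'^2-2\le\frac{9}{4a}.$$
Take $\alpha=a/9$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\Psi((1-\alpha)\rho+\alpha\rho')-\Psi(\rho)\ \ge\ \sum_i a_i\ln(1+\alpha(r_i'-1))\ \ge\ \frac\alpha2-\frac{9\alpha^2}{4a}=\frac a{36}.$$
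This contradicts the choice of $\rho$. $\bullet$

Until further notice, $p=2$. Let $\lambda_j$ and $b_j$ be the eigenvalues and orthonormal eigenvectors of $\rho$, and define
$$U=\sum_j\xi_j\sqrt{\lambda_j}\,b_j,$$
with the $\xi_j$ as in Theorem 3.1.

**Claim 3.3** *We always have $\|U\|\le1$. For every $i$, the density of $\langle U,x_i\rangle$ is even, non-increasing on $[0,\infty)$, and at most $1/\sqrt2$.*

**Proof:** First, $\|U\|^2\le\sum_j\lambda_j\le1$. Second, the squares of the coefficients of the $\xi_j$ in $\langle U,x_i\rangle$ sum to $x_i^T\rho x_i=1$. $\bullet$

The next lemma produces, at any point, a single direction that leads towards all stable solutions of sufficiently lower cost.

**Lemma 3.4** *Given an instance of MQS and a point $v$ with $F(v)>0$, one can compute in polynomial time a vector $d(v)$ with $\|d(v)\|\le1$ such that, for all $w$ and all $\mu>0$,*
$$\langle d(v),w-v\rangle\ \ge\ \mu\left(\frac12-\frac{F^\mu(w)}{F(v)}\right)-\|w-v\|\sqrt{\frac{F(w)}{F(v)}}.$$

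**Proof:** Discard the indices with $f_i(v)=0$. Apply Lemma 3.2 to the vectors $g_i$ of (1), with weights $a_i=f_i(v)/F(v)$, and put
$$d(v)=\frac1{\sqrt2}\sum_i a_ix_i.$$
By (2), $\sum a_i\langle x_i,u\rangle^2\le2\|u\|^2$ for all $u$. The Cauchy–Schwarz inequality then gives $\|d(v)\|\le1$.

By (1) and the non-negativity of the $f_i$, every $v'$ satisfies
$$\sum_{i:\ \langle x_i,v'-v\rangle<0}a_i\ \le\ \frac{F(v')}{F(v)}.\tag{3}$$
Let $z_i=\langle x_i,w-v\rangle$. Apply (3) with $v'=w+\mu U$ and take expectations. By Claim 3.3,
$$\frac{F^\mu(w)}{F(v)}\ \ge\ \sum_i a_i\Pr[z_i+\mu\langle U,x_i\rangle<0]\ \ge\ \frac12-\frac1{\sqrt2\,\mu}\sum_i a_i(z_i)_+.\tag{4}$$
Next apply (3) with $v'=w$. By Cauchy–Schwarz,
$$\sum_i a_i(z_i)_-\ \le\ \Big(\sum_{i:\ z_i<0}a_i\Big)^{1/2}\Big(\sum_i a_iz_i^2\Big)^{1/2}\ \le\ \sqrt2\,\|w-v\|\sqrt{\frac{F(w)}{F(v)}}.\tag{5}$$
Since $\sqrt2\,\langle d(v),w-v\rangle=\sum a_i(z_i)_+-\sum a_i(z_i)_-$, the lemma follows from (4) and (5). $\bullet$

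We can now describe the algorithm $A(c,R,\mu)$. It starts at $v_0=c$ and performs the perceptron-like updates
$$v_{t+1}=v_t+\frac\mu{10}\,d(v_t),\qquad 0\le t<N=\lceil100R^2/\mu^2\rceil.$$
It stops early if it meets a point of cost zero, and it outputs the iterate of least cost.

**Theorem 3.5** *On every instance of MQS, the algorithm $A(c,R,\mu)$ runs in time polynomial in the input size and $R/\mu$. Its output $v$ satisfies*
$$F(v)\ \le\ 3F^\mu(w)+12\,(R/\mu)^2F(w)\qquad\text{for all } w \text{ with }\|w-c\|\le R.$$
*In particular, for BSHH, the output of $A(0,1,\mu)$ has error at most $3\,\mathrm{err}^\mu(w)+12\,\mathrm{err}(w)/\mu^2$ for every unit vector $w$.*

**Proof:** Let $\kappa=R/\mu$, and suppose that all iterates violate the bound for some $w$. Put $\beta_t=F^\mu(w)/F(v_t)$ and $\eta_t=F(w)/F(v_t)$. Then $3\beta_t+12\kappa^2\eta_t<1$, and hence
$$\beta_t+\kappa\sqrt{\eta_t}\ \le\ \beta_t+4\kappa^2\eta_t+\frac1{16}\ <\ \frac13+\frac1{16}\ <\ \frac25.$$
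If $\|w-v_t\|\le R$, Lemma 3.4 gives $\langle d(v_t),w-v_t\rangle>\mu/10$. Therefore
$$\|w-v_{t+1}\|^2<\|w-v_t\|^2-\mu^2/100.$$
By induction this holds for all $t<N$. It follows that $\|w-v_N\|^2<0$, which is impossible. $\bullet$

The criterion of [1] compares the algorithm with its benchmark at ratio exactly 1. For half-spaces we can achieve this coefficient too, at the price of a different noise term.

**Theorem 3.6** *There is a randomized algorithm for BSHH that, given $\mu\in(0,1]$, runs in time polynomial in the input size and $1/\mu$. With probability at least $9/10$, its output $v$ satisfies*
$$\mathrm{err}(v)\ \le\ \mathrm{err}^\mu(w)+\frac{\sqrt{\mathrm{err}(w)}}{\mu}\qquad\text{for every unit vector } w.$$

**Proof:** If some vector has error zero, find one by linear programming. Otherwise $\mathrm{err}(w)\ge1/m$ for all $w$. Apply Lemma 3.2 to $g_i=y_is_i$ with weights $1/m$, and let
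$$q_i(t)=\Pr[t+\mu\langle U,x_i\rangle\le0],\qquad
\ell_i(t)=\begin{cases}q_i(t)&t\ge0,\\ \frac12-\frac{t}{\sqrt2\,\mu}&t<0.\end{cases}$$
By Claim 3.3, $q_i$ is convex on $[0,\infty)$, it satisfies $q_i(0)=1/2$, and its slope is everywhere at least $-1/(\sqrt2\mu)$. Thus $\ell_i$ is convex, and
$$q_i(t)\le\ell_i(t)\le q_i(t)+\frac{t_-}{\sqrt2\,\mu}.$$
Put $L(v)=\frac1m\sum_i\ell_i(\langle v,x_i\rangle)$. The left inequality gives $\mathbf E\,\mathrm{err}(v+\mu U)\le L(v)$ for every $v$. For a unit vector $w$, the right inequality, Cauchy–Schwarz and (2) give
$$L(w)\ \le\ \mathrm{err}^\mu(w)+\frac{\sqrt{(3/2)\,\mathrm{err}(w)}}{\sqrt2\,\mu}\ \le\ \mathrm{err}^\mu(w)+\frac{\sqrt{\mathrm{err}(w)}}\mu-\frac1{10\sqrt m}.$$

Now find $v_0$ that minimizes $L$ over the unit ball to within $\delta=1/(20\sqrt m)$. This takes polynomial time by projected subgradient descent. Indeed, $\|x_i\|\le\sqrt{2m}$ by (2), and $\ell_i$ is $1/\mu$-Lipschitz. Each $q_i$ can be tabulated to any inverse polynomial accuracy by convolving $n$ uniform laws on a grid, and difference quotients supply approximate subgradients.

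By Markov's inequality, $\mathrm{err}(v_0+\mu U)\le L(v_0)+\delta$ with probability at least $\delta/2$. Output the best of $O(1/\delta)$ independent draws. $\bullet$

We turn to other norms. For $p=\infty$, the competitor has bounded weights and need only tolerate a change of $\mu$ in each of them. When all weights have comparable size, this is a weaker demand than Euclidean stability at the same relative radius.

**Theorem 3.7** *Fix $p\in[2,\infty]$, rational or infinite. For every instance of MQS one can find, in time polynomial in the input size and $R/\mu$, a point $v$ such that*
$$F(v)\ \le\ 3\sup_{\|u\|_p\le\mu}F(w+u)+C\,(R/\mu)^2F(w)\qquad\text{for all } w \text{ with }\|w\|_p\le R.$$
*Here $C$ is an absolute constant.*

**Proof:** Take $C=5000$. Let $v$ violate the bound for some $w$, where $\|v\|_p\le R$. Define $a_i,x_i,z_i$ and $d(v)$ as in Lemma 3.4, now using $\mathcal S_p$. Since $\|u\|_p\le\|u\|$, we still have $\|d(v)\|\le1$.

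Draw $G\sim N(0,\rho)$ and truncate each coordinate $G_j$ to $[-4\sqrt{\rho_{jj}},4\sqrt{\rho_{jj}}]$. Call the truncated vector $4U$, so that $\|U\|_p\le1$. The remainder $r=G-4U$ satisfies $\mathbf E\,r_j^2=\theta\rho_{jj}$, where, with $\varphi$ the standard normal density,
$$\theta=2\int_0^\infty t^2\varphi(4+t)\,dt\ \le\ 2\varphi(4)\int_0^\infty t^2e^{-4t}\,dt\ <\ 10^{-5}.$$
Thus $\mathbf E\,rr^T\in\theta\mathcal S_p$. By (2) and Chebyshev's inequality,
$$\sum_i a_i\Pr[\,|\langle r,x_i\rangle|>1/20\,]\le0.006.$$

Each $\langle G,x_i\rangle$ is standard normal. Moreover, $z_i+\mu\langle U,x_i\rangle<0$ whenever $\langle G,x_i\rangle<-4(z_i)_+/\mu-1/20$ and $|\langle r,x_i\rangle|\le1/20$. In place of (4) we therefore get
$$\frac13\ >\ 0.47-\frac{1.6}{\mu}\sum_i a_i(z_i)_+,$$
so $\sum a_i(z_i)_+\ge\mu/12$. Inequality (5) holds with $\|w-v\|_p\le2R$ in place of $\|w-v\|$, and gives $\sum a_i(z_i)_-\le\mu\sqrt{8/C}\le\mu/24$. Hence $\langle d(v),w-v\rangle>\mu/40$.

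Start at 0. In each step add $(\mu/40)\,d(v)$ and take the Euclidean projection onto the $\ell_p$ ball of radius $R$. While the bound is violated, $\|w-v\|^2$ decreases by at least $\mu^2/1600$ per step, and initially it is at most $nR^2$. So the best of the first $O(1+nR^2/\mu^2)$ iterates satisfies the bound. $\bullet$

We conclude the section with an application to learning. Theorem 3.5 depends on $R$ and $\mu$ only through their ratio, so it can be repeated on shrinking balls, as in the localization method of [10]. For a distribution $D$ on $\Re^n\setminus\{0\}$ and a unit vector $w$, let
$$\mathrm{dis}(v)=\Pr_{s\sim D}[\langle v,s\rangle\langle w,s\rangle\le0].$$

**Corollary 3.8** *Suppose that, for a known $K\ge1$ and all unit vectors $v$,*
$$\|v-w\|/K\ \le\ \mathrm{dis}(v)\ \le\ K\|v-w\|.\tag{6}$$
*Let $\epsilon\in(0,1)$. Draw $m\ge C'n/\epsilon^2$ points from $D$, where $C'$ is an absolute constant, and label them by $w$. Let an adversary replace an $\eta$ fraction of the labeled points. From the resulting sample one can find, in time polynomial in its size and $K$, a vector $v$ with $\mathrm{dis}(v)=O(K^4(\eta+\epsilon))$, with probability at least $9/10$.*

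**Proof:** Let $\nu=\eta+\epsilon$. By the Vapnik–Chervonenkis theorem, with probability at least $9/10$ we have $|\mathrm{err}(v)-\mathrm{dis}(v)|\le\nu$ for all $v$.

Put $\kappa=24K^2$. Suppose that $\|c-w\|\le R\le1$, and let $v$ be the output of $A(c,R,R/\kappa)$. The normalization of $w+u$ is within $2\|u\|$ of $w$, so $\mathrm{err}^{R/\kappa}(w)\le\nu+2KR/\kappa$. Also $\mathrm{err}(w)\le\nu$. Theorem 3.5 yields
$$\mathrm{dis}(v)\ \le\ 16\kappa^2\nu+\frac R{4K}.$$
If the first term is at least the second, then $\mathrm{dis}(v)\le32\kappa^2\nu$. Otherwise $\mathrm{dis}(v)<R/(2K)$. In that case $v\ne0$, and by (6) the vector $v/\|v\|$ is within $R/2$ of $w$.

Start with $c=0$ and $R=1$. After each round replace $c$ by $v/\|v\|$ and halve $R$, stopping if $v=0$ or after a round with $R\le\epsilon$. The first case must occur in one of these rounds. Output the result with the least sample error, which costs at most a further $2\nu$. $\bullet$

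Isotropic log-concave distributions satisfy (6) with an absolute constant $K$ (see [10]). The condition itself involves only angles, and requires no finite moment.

## 4 NP-Hardness Results

We now show that the noise level $\mu^2$ in the previous section is the limit of efficient computation. We start from a known hardness result for **Smooth Label Cover**. An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{e,v}:[L]\to[L']$. A labeling $\lambda:V\to[L]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\lambda(u))=\pi_{e,v}(\lambda(v))$.

**Theorem 4.1 [Guruswami, Raghavendra, Saket and Wu, [18]; see also [19]]** *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, the following holds for suitable constants $L,L'$. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a $\zeta$ fraction. This remains true when*

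- *every preimage $\pi_{e,v}^{-1}(j)$ has at most $t$ elements;*
- *for all $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
- *any $\delta|V|$ vertices span at least $\delta^2|E|/2$ edges.*

**Theorem 4.2** *Fix a rational $\eta\in(0,1/2)$ and $\epsilon\in(0,1/2)$. It is NP-hard to distinguish between samples of the following two kinds.*

1. *Some unit vector $w$ has $\mathrm{err}(w)=\eta$ and $\mathrm{err}^\mu(w)\le\eta+\mu^2/\eta$ for all $\mu>0$.*
2. *Every half-space, homogeneous or not, has error at least $1/2-\epsilon$.*

**Proof:** We use the subspace encoding and the decoding method of [18, 19], with a skewed test distribution and thresholds relative to each vertex. Let
$$\sigma^2=\eta(1-\eta),\qquad \tau=\epsilon\sigma/2,\qquad \zeta=\epsilon^2\tau^4/100.$$
Take $t$ from Theorem 4.1, and choose $\gamma$ so that $\gamma\,(16t^2/\tau^2)^2\le\epsilon^2/4$.

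*Construction.* Write $w\in\Re^{V\times[L]}$ as a list of blocks $w_v\in\Re^L$. Let $H$ be the subspace defined by
$$\sum_{i\in\pi_{e,u}^{-1}(j)}w_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}w_v(i)\qquad(e=\{u,v\}\in E,\ j\in[L']),\tag{7}$$
and let $P$ be the orthogonal projection onto $H$.

Let $Z\in\Re^L$ have independent coordinates, equal to $\eta$ with probability $1-\eta$ and to $-(1-\eta)$ with probability $\eta$. They have mean 0 and variance $\sigma^2$. Choose $v\in V$ uniformly, place $Z$ in block $v$ with zeros elsewhere, and let $s$ be the image of this vector under $P$.

The sample contains $(s,+1)$ and $(-s,-1)$ for every outcome, with multiplicity proportional to its probability. It is rational and has $O(|V|)$ points. If some $s$ is zero, the reduction outputs a fixed sample of the second kind. The next paragraph shows that this cannot happen for a satisfiable instance.

*Satisfiable instances.* Let $\lambda$ satisfy all edges, and put $w_v=e_{\lambda(v)}/\sqrt{|V|}$. Then $w$ is a unit vector in $H$, and $\langle w,s\rangle=Z_{\lambda(v)}/\sqrt{|V|}$. Hence $\mathrm{err}(w)=\eta$. For a perturbation $h$ with $\|h\|\le\mu$,
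$$\mathbf E\langle h,s\rangle^2=\frac{\sigma^2\|Ph\|^2}{|V|}\le\frac{\eta\mu^2}{|V|}.$$
A new mistake requires $\langle h,s\rangle\le-\eta/\sqrt{|V|}$. By Chebyshev's inequality this has probability at most $\mu^2/\eta$.

*Decoding.* Suppose that a half-space with weights $w$ and threshold $b$ has error below $1/2-\epsilon$. Replacing $w$ by $Pw$, we may assume $w\in H$. Its success rate on the points that come from $v$ is
$$\alpha_v=\tfrac12\big(\Pr[\langle w_v,Z\rangle>b]+\Pr[\langle w_v,Z\rangle>-b]\big).$$
If $w_v=0$, then $\alpha_v\le1/2$. If $\langle w_v,Z\rangle$ were a non-degenerate centered Gaussian, $\alpha_v$ would equal $1/2$. Since $\mathbf E|Z_i|^3\le\sigma^2$, the Berry–Esseen theorem gives, for $w_v\ne0$,
$$\alpha_v\le\frac12+\frac{\|w_v\|_\infty}{\sigma\|w_v\|}.$$
The set $V'=\{v:\alpha_v>1/2+\epsilon/2\}$ has at least $\epsilon|V|$ elements. Each $v\in V'$ satisfies $\|w_v\|_\infty\ge\tau\|w_v\|>0$. For these vertices define
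$$A_v=\{i:|w_v(i)|\ge\tau\|w_v\|/2\},\qquad B_v=\{i:|w_v(i)|\ge\tau\|w_v\|/(4t)\}.$$
Then $1\le|A_v|\le4/\tau^2$ and $|B_v|\le16t^2/\tau^2$.

Call an edge $e$ inside $V'$ *good* if $\pi_{e,v}$ is injective on $B_v$ for both of its endpoints $v$. At least an $\epsilon^2/2$ fraction of all edges lie inside $V'$. By regularity and a union bound over pairs in $B_v$, injectivity fails for at most a $\gamma(16t^2/\tau^2)^2\le\epsilon^2/4$ fraction of all edges. So at least an $\epsilon^2/4$ fraction of all edges are good.

Let $e=\{u,v\}$ be good, with $\|w_u\|\ge\|w_v\|$. Let $i\in A_u$ maximize $|w_u(i)|$, and let $j=\pi_{e,u}(i)$. All other elements of $\pi_{e,u}^{-1}(j)$ lie outside $B_u$. Hence the left side of (7) has absolute value at least $3\tau\|w_u\|/4\ge3\tau\|w_v\|/4$. On the right side at most one index lies in $B_v$, and the others contribute at most $\tau\|w_v\|/4$ in total. Therefore some $i'\in A_v$ has $\pi_{e,v}(i')=j$.

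Label each $v\in V'$ independently by a uniform element of $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\epsilon^2/4)(\tau^2/4)^2>\zeta$. Thus, if no labeling satisfies more than a $\zeta$ fraction of the edges, the sample is of the second kind. $\bullet$

**Corollary 4.3** *Assume $\mathbf P\ne\mathbf{NP}$. In each of the following cases, with $\mu$ a fixed rational constant, no polynomial time algorithm outputs a half-space whose error meets the stated bound for all samples and all unit vectors $w$.*

1. *The bound $k\,\mathrm{err}^\mu(w)+\dfrac{\mathrm{err}(w)}{64k\mu^2}$, for any integer $k\ge1$ and $\mu\le1/(8k)$.*
2. *The bound $\mathrm{err}^\mu(w)+\dfrac{\sqrt{\mathrm{err}(w)}}{16\mu}$, for $\mu\le1/8$.*
3. *The bound $\dfrac{\mathrm{err}^\mu(w)}{5\mu}$, for $\mu\le1/5$.*

*The same holds for randomized algorithms unless $\mathbf{NP}=\mathbf{RP}$.*

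**Proof:** Apply Theorem 4.2 with $\epsilon=1/20$ and with $\eta$ equal to $8k\mu^2$, $8\mu^2$ and $\mu$, respectively. On samples of the first kind the three bounds are at most $3/8$, $1/4+\sqrt8/16$ and $2/5$. All of these are below $1/2-\epsilon$, so the error of the output would distinguish the two kinds. $\bullet$

Parts 1 and 2 show that the noise terms in Theorems 3.5 and 3.6 cannot be reduced by more than a constant factor. Part 3 separates stability from margins: for constant $\mu$, the margin optimum can be matched exactly in polynomial time [1], whereas the stable optimum cannot.
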